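# A TRANSPOSE-FREE KRYLOV METHOD WITH MONOTONE EUCLIDEAN ERROR FOR ACCRETIVE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Ax=b$ be consistent, with $A+A^*$ positive semidefinite, and let $x_\star$ be its minimum-length solution. From $k$ steps of the Arnoldi process, with no products with $A^*$ and no spectral information, we construct an iterate $x_k$ that has two properties in exact arithmetic. The error $\|x_\star-x_k\|_2$ is nonincreasing in $k$, and it is at most the distance from $x_\star$ to $\operatorname{span}\{Ab,\dots,A^kb\}$. These are the guarantees of SYMMLQ, which we recover as a special case. GMRES and FOM can violate both by arbitrarily large factors. For nonsingular $A$, the error is also at most $(k+1)\|A^{-1}\|_2$ times the GMRES residual norm. The factor $k+1$ cannot be reduced below $k$ by any deterministic method that uses only the Arnoldi data, is monotone for all real matrices with positive definite symmetric part, and obeys a bound of this form at every step.

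**Key words.** nonsymmetric linear equations, accretive matrix, Krylov subspace method, Arnoldi process, SYMMLQ, GMRES, error bounds

**AMS subject classifications.** 65F10, 65F50, 65J10

## 1. Introduction

We study iterative methods for a consistent system $Ax=b$ in which $A\in\mathbb C^{n\times n}$ is available only through products $Av$. Let $x_\star$ be the minimum-length solution, let $\mathcal K_k=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}$, and define

$$\tau_k:=\min_{x\in A\mathcal K_k}\|x_\star-x\|. \tag{1}$$

For Hermitian $A$, SYMMLQ (Paige and Saunders, 1975) attains this minimum after $k$ products, so its Euclidean error never increases. For positive definite $A$, the error of CG is monotone too (Hestenes and Stiefel, 1952). Estrin, Orban, and Saunders (2019, Theorem 6) connect the two methods: if $A$ is symmetric positive semidefinite, the CG iterate in $\mathcal K_{k+1}$ has error at most $\tau_k$.

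Without symmetry, the minimizer in (1) depends on the numbers $(Av)^*x_\star$ for $v\in\mathcal K_k$, which the $k$ products do not determine. Error-minimizing methods therefore work with $A^*$ and other subspaces. When $A^*$ is unavailable (see Halikias, Hochstenbach, and Townsend, 2026), it is customary to minimize the residual instead.

The comparison of Estrin et al. suggests another route. It shows that a point *outside* $A\mathcal K_k$ can be at least as accurate as every point inside. Such a point might be computable even when the minimizer is not. We show that this is so whenever $A$ is *accretive*:

$$A+A^*\succeq0. \tag{2}$$

Condition (2) covers real matrices with positive semidefinite symmetric part, and hence Jacobians of monotone maps. After multiplication by a scalar, it covers every matrix whose numerical range lies in a known closed half-plane with the origin on its boundary. This includes all Hermitian matrices.

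Our main result, Theorem 6, gives iterates $x_k\in\mathcal K_{k+1}$, computed from $k$ products with $A$, such that under (2)

$$\|x_\star-x_k\|\le\min\{\,\|x_\star-x_{k-1}\|,\ \tau_k\,\}. \tag{3}$$

The method has no parameters, and (3) contains no factor for conditioning or nonnormality. To our knowledge, no transpose-free method was known to achieve even a constant multiple of $\tau_k$ on this class.

Section 2 collects facts about the Arnoldi process. Section 3 reviews earlier methods and proves the two lemmas behind (3). Section 4 states the algorithm and the main theorem, and section 5 derives computable bounds. Section 6 proves lower bounds for other monotone methods, and section 7 gives examples. Arithmetic is exact throughout.

**1.1. Notation.** We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for a coordinate vector, and $\preceq$ for the semidefinite order. We take $b\ne0$, $x_0=0$, and $\mathcal K_0=\{0\}$. The $k$th iterates of GMRES (Saad and Schultz, 1986) and FOM (Saad, 1981) are $x_k^G$ and $x_k^F$, and $\rho_k:=\|b-Ax_k^G\|$.

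## 2. Overview of the Arnoldi process

Starting from $\beta v_1=b$ with $\beta=\|b\|$, the Arnoldi process produces

$$AV_k=V_{k+1}\underline H_k,$$

where the columns of $V_k$ are an orthonormal basis of $\mathcal K_k$, and $\underline H_k$ is $(k+1)\times k$ upper Hessenberg with positive subdiagonal. Its leading square block is $H_k$. The process ends at the first index $\ell$ for which $A\mathcal K_\ell\subseteq\mathcal K_\ell$. The following standard fact covers singular systems.

**Proposition 1.** *Let $A$ be accretive and $Ax=b$ consistent. Then $\mathcal K_\ell\perp\operatorname{null}(A)$, $H_\ell$ is nonsingular, and $x_\star=V_\ell H_\ell^{-1}\beta e_1$.*

*Proof.* If $Ax=0$, then $x^*(A+A^*)x=0$, so $(A+A^*)x=0$ and $A^*x=0$. The same argument applies to $A^*$. Hence $\operatorname{range}(A)=\operatorname{null}(A)^\perp$, and this space contains $\mathcal K_\ell$. Thus $A$ maps $\mathcal K_\ell$ bijectively onto itself, and the solution in $\mathcal K_\ell$ is orthogonal to $\operatorname{null}(A)$. ∎

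**2.1. A nilpotent matrix.** For $0\le k<\ell$, the matrix $U_k:=[\,\beta e_1\ \ \underline H_k\,]$ of order $k+1$ is upper triangular and nonsingular, and $[\,b\ \ AV_k\,]=V_{k+1}U_k$. This factorization is familiar from the analysis of GMRES (Liesen, Rozložník, and Strakoš, 2002).

Let $w_k^*$ be the first row of $U_k^{-1}$. Let $N_k$ consist of the other $k$ rows of $U_k^{-1}$, followed by a zero row. Then $N_k$ is *strictly* upper triangular, and

$$V_{k+1}=b\,w_k^*+AV_{k+1}N_k. \tag{4}$$

We have $w_0=1/\beta$ and $N_0=0$. Because $U_{k-1}$ is a leading block of $U_k$,

$$w_k=\begin{bmatrix}w_{k-1}\\ \omega_k\end{bmatrix},\qquad N_k=\begin{bmatrix}N_{k-1}&q_k\\0&0\end{bmatrix},\qquad\text{where}\quad U_k\begin{bmatrix}\bar\omega_k\\ q_k\end{bmatrix}=e_{k+1}. \tag{5}$$

Since $w_k^*\underline H_k=0$, the vector $V_{k+1}w_k$ spans the orthogonal complement of $A\mathcal K_k$ in $\mathcal K_{k+1}$. The GMRES residual is the projection of $b$ onto this vector. Using $w_k^*\beta e_1=1$ and (4), we find

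$$\rho_k=1/\|w_k\|,\qquad x_k^G=-\rho_k^2\,V_{k+1}N_kw_k. \tag{6}$$

With $c_k:=V_{k+1}^*x_\star$, the same observation gives

$$\tau_k^2=\|x_\star-V_{k+1}c_k\|^2+\rho_k^2\,|w_k^*c_k|^2. \tag{7}$$

For $y\in\mathbb C^{k+1}$, define the Hermitian matrix

$$G_k(y):=N_k+N_k^*+yw_k^*+w_ky^*.$$

Its trace is $2\operatorname{Re}(w_k^*y)$, and its quadratic form on $w_k^\perp$ does not depend on $y$.

**Lemma 2.** *If $A$ is accretive and $Ax=b$ is consistent, then $G_k(c_k)\succeq0$ for $0\le k<\ell$. If $A$ is also nonsingular, then $N_k+c_kw_k^*=V_{k+1}^*A^{-1}V_{k+1}$.*

*Proof.* Put $X=x_\star w_k^*+V_{k+1}N_k$. Then $AX=V_{k+1}$ by (4), and $V_{k+1}^*X=N_k+c_kw_k^*$. This gives the second claim, and also $G_k(c_k)=X^*(A^*+A)X\succeq0$. ∎

## 3. Upper bounds on the error when $A$ is accretive

In this section and the next two, $A$ is accretive and $Ax=b$ is consistent.

**3.1. Existing error-reducing methods.** The method of Craig (1955) minimizes the Euclidean error over Krylov subspaces of $A^*A$. The minimal error method of Weiss (1994) does so over subspaces generated by $A^*$. USYMLQ (Saunders, Simon, and Yip, 1988) and BiLQ (Montoison and Orban, 2020) extend SYMMLQ by using products with both $A$ and $A^*$. For positive definite symmetric part, the method of Concus and Golub (1976) and Widlund (1978) solves a system with that part at each step. Meurant (2011) estimates the errors of FOM and GMRES.

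Monotonicity by itself can be had without $A^*$. By (2), every vector $u$ defines a half-space $\operatorname{Re}\,(b-Au)^*(x-u)\ge0$ that contains $x_\star$ (Minty, 1962). Projection methods for monotone equations are built on such half-spaces (Solodov and Svaiter, 1999), and Lemma 2 is a matrix form of these inequalities for $u\in\mathcal K_k$. The difficulty is to choose steps that also keep the error below $\tau_k$.

We borrow two further ideas. Exploiting the zero trace of a nilpotent operator whose Hermitian part is semidefinite up to low rank is classical in the theory of Volterra operators (Gohberg and Krein, 1970). Hallman (2020) obtains sharp bounds for LSQR and CG by describing all solutions compatible with the computed data, and section 6 takes the same viewpoint.

**3.2. Comparison with the best point of $A\mathcal K_k$.** The following test involves only known quantities.

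**Lemma 3.** *Let $0\le k<\ell$ and $y\in\mathbb C^{k+1}$. Suppose that $\theta:=w_k^*y$ is real and nonnegative, and that $G_k(y)\preceq\theta I$. Then $\|x_\star-V_{k+1}y\|\le\tau_k$.*

*Proof.* Write $w=w_k$ and $z=c_k-y$. By Lemma 2,

$$\theta I+zw^*+wz^*\succeq G_k(y)+zw^*+wz^*=G_k(c_k)\succeq0.$$

For every $t>\theta$, the determinant formula for a rank-two update therefore gives

$$0<\det(tI+zw^*+wz^*)=t^{k-1}\left(|t+w^*z|^2-\|z\|^2\|w\|^2\right).$$

Divide by $t^{k-1}$ and let $t\downarrow\theta$. Since $\theta+w^*z=w^*c_k$, we obtain $\|z\|\le\rho_k|w^*c_k|$. Now compare

$$\|x_\star-V_{k+1}y\|^2=\|x_\star-V_{k+1}c_k\|^2+\|z\|^2$$

with (7). ∎

One point that passes the test is obtained by replacing $N_k$ with $N_k+N_k^*$ in (6). It can be formed at the end of any GMRES run.

**Proposition 4.** *For $0\le k<\ell$, the point $x_k^G-\rho_k^2V_{k+1}N_k^*w_k$ has error at most $\tau_k$.*

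*Proof.* Its coordinate vector is $y=-\rho_k^2(N_k+N_k^*)w_k$. Thus $\theta=w_k^*y$ is real, and $G_k(y)w_k=\theta w_k$. On the invariant subspace $w_k^\perp$, the matrix $G_k(y)$ is positive semidefinite by Lemma 2 and has trace $2\theta-\theta=\theta$. Hence $\theta\ge0$ and $G_k(y)\preceq\theta I$. ∎

**3.3. A monotone step.** Suppose that $y$ passes the test at step $k-1$. Appending a zero to $y$ borders $G_{k-1}(y)$ with a new row and column whose diagonal entry is zero. The next lemma gives a correction that restores the test without increasing the error. The vector $z$ represents the unknown error, and the correction does not depend on it.

**Lemma 5.** *Let $v,g,w,z\in\mathbb C^m$, with $\|v\|=1$ and $g\perp v$, and let $\theta\ge0$. Define*

$$M:=\theta(I-vv^*)+gv^*+vg^*,$$

*and suppose that $W:=M+zw^*+wz^*\succeq0$. Put*

$$\omega=v^*w,\qquad \eta=g^*w,\qquad p=-\omega g+(\theta\omega-\eta)v.$$

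*If $g\neq0$, then $p\ne0$. Let $d=\|g\|^2p/\|p\|^2$ in that case, and $d=0$ otherwise. Then*

1. *$\delta:=w^*d$ is real and nonnegative;*
2. *$\|z-d\|\le\|z\|$;*
3. *$M+dw^*+wd^*\preceq(\theta+\delta)I$.*

*Proof.* The case $g=0$ is immediate, so let $\gamma=\|g\|>0$ and $\mathcal P=\operatorname{span}\{g,v\}$. We have $Mg=\theta g+\gamma^2v$ and $Mv=g$. Thus $\mathcal P$ is invariant under $M$, the restriction of $M$ to $\mathcal P$ has trace $\theta$ and determinant $-\gamma^2$, and $M=\theta I$ on $\mathcal P^\perp$. Decompose

$$w=w_{\mathcal P}+f,\qquad w_{\mathcal P}=\gamma^{-2}\eta g+\omega v,\qquad f\perp\mathcal P.$$

The hypothesis on $W$ implies

$$s^*Ms\ge0\quad\text{for all }s\perp w. \tag{8}$$

As $M$ is indefinite on $\mathcal P$, (8) forces $w_{\mathcal P}\ne0$. Multiplication gives

$$Mp=-\eta g-\gamma^2\omega v=-\gamma^2w_{\mathcal P},$$

so $p\neq0$. Since $\|d\|=\gamma^2/\|p\|$, it follows that

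$$Md=-\|d\|^2w_{\mathcal P}. \tag{9}$$

*Part 1.* The vector $s=\bar\omega g-\bar\eta v$ is orthogonal to $w$, and

$$s^*Ms=\gamma^2\left(\theta|\omega|^2-2\operatorname{Re}(\omega\bar\eta)\right)=\gamma^2\,w^*p.$$

By (8), $w^*p\ge0$, and hence $\delta\ge0$. Equation (9) now gives $d^*Md=-\delta\|d\|^2$.

*Part 2.* We have

$$0\le d^*Wd=\delta\left(2\operatorname{Re}(z^*d)-\|d\|^2\right)=\delta\left(\|z\|^2-\|z-d\|^2\right).$$

This settles the case $\delta>0$. If $\delta=0$, then $d^*Wd=0$, and semidefiniteness gives

$$0=Wd=-\|d\|^2w_{\mathcal P}+(z^*d)\,w.$$

Taking components in $\mathcal P$ and $\mathcal P^\perp$ shows that $z^*d=\|d\|^2$ and $f=0$. In particular, $\|z-d\|^2=\|z\|^2-\|d\|^2$.

*Part 3.* Let $M_1=M+dw_{\mathcal P}^*+w_{\mathcal P}d^*$. By (9), $M_1d=\delta d$. The restriction of $M_1$ to $\mathcal P$ has trace $\theta+2\delta$, so its other eigenvalue is $\theta+\delta$. On $\mathcal P^\perp$ we have $M_1=\theta I$. Hence $M_1\preceq(\theta+\delta)I$, which finishes the proof if $f=0$.

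If $f\ne0$, then $\delta>0$ by the proof of part 2. The matrix to be bounded is $M_1+df^*+fd^*$. Both $d$ and $f$ are eigenvectors of $M_1$, so this matrix leaves $\operatorname{span}\{d,f\}$ invariant and agrees with $M_1$ on the orthogonal complement. In the basis $d/\|d\|$, $f/\|f\|$, the remaining block is

$$\begin{bmatrix}\delta&\|d\|\|f\|\\ \|d\|\|f\|&\theta\end{bmatrix}.$$

The vector $s=\|f\|^2d-\delta f$ is orthogonal to $w$, so (8) gives

$$0\le s^*Ms=\delta\|f\|^2\left(\theta\delta-\|d\|^2\|f\|^2\right).$$

The block is therefore positive semidefinite, and its eigenvalues are at most its trace $\theta+\delta$. ∎

## 4. Complete algorithm

Algorithm 1 applies Lemma 5 once per Arnoldi step. We call it MEA, for monotone-error Arnoldi.

> **Algorithm 1.** MEA.
>
> **Input:** $A$ and $b$. Set $y_0=0\in\mathbb C$, $w_0=1/\beta$, and $\theta_0=0$.
>
> **for** $k=1,2,\dots$ **do**
>
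> 1. Perform Arnoldi step $k$. If $k=\ell$, return $x_\ell=V_\ell H_\ell^{-1}\beta e_1$.
> 2. Obtain $\omega_k$, $q_k$, and $w_k$ from (5).
> 3. Set $g_k=q_k+\bar\omega_ky_{k-1}$ and $p_k=\begin{bmatrix}-\omega_kg_k\\ \theta_{k-1}\omega_k-g_k^*w_{k-1}\end{bmatrix}$.
> 4. Set $d_k=\|g_k\|^2p_k/\|p_k\|^2$, or $d_k=0$ if $g_k=0$.
> 5. Set $y_k=\begin{bmatrix}y_{k-1}\\0\end{bmatrix}+d_k$ and $\theta_k=w_k^*y_k$.
> 6. Form $x_k=V_{k+1}y_k$ if it is wanted.

**Theorem 6.** *Let $A+A^*\succeq0$ and let $Ax=b$ be consistent. In exact arithmetic, Algorithm 1 does not break down, $x_\ell=x_\star$, and for $1\le k\le\ell$,*

$$\|x_\star-x_k\|\le\|x_\star-x_{k-1}\|\qquad\text{and}\qquad\|x_\star-x_k\|\le\min_{x\in A\mathcal K_k}\|x_\star-x\|.$$

*Proof.* Proposition 1 covers $k=\ell$. For $k<\ell$ we prove by induction that

$$\theta_k\text{ is real},\qquad\theta_k\ge0,\qquad G_k(y_k)\preceq\theta_kI. \tag{10}$$

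This holds for $k=0$ because $G_0(0)=0$. Assume it for $k-1$, and let $\hat y$ and $g$ be $y_{k-1}$ and $g_k$ with a zero appended. By (5),

$$G_k(\hat y)=\begin{bmatrix}G_{k-1}(y_{k-1})&g_k\\ g_k^*&0\end{bmatrix}\preceq\begin{bmatrix}\theta_{k-1}I&g_k\\ g_k^*&0\end{bmatrix}=:M.$$

With $z=c_k-\hat y$, Lemma 2 gives $M+zw_k^*+w_kz^*\succeq G_k(c_k)\succeq0$. Thus Lemma 5 applies with $v=e_{k+1}$, $w=w_k$, and $\theta=\theta_{k-1}$. Its vectors $p$ and $d$ are $p_k$ and $d_k$, so step 4 is well defined.

Part 1 of that lemma gives $\theta_k=\theta_{k-1}+\delta\ge0$. Part 3 gives

$$G_k(y_k)\preceq M+d_kw_k^*+w_kd_k^*\preceq\theta_kI.$$

This proves (10), and Lemma 3 yields $\|x_\star-x_k\|\le\tau_k$.

Part 2 gives $\|c_k-y_k\|^2\le\|c_k-\hat y\|^2$. Adding $\|x_\star-V_{k+1}c_k\|^2$ to both sides proves monotonicity. ∎

**Corollary 7.** *If $A^*=-A$ and $Ax=b$ is consistent, then $x_k$ is the minimizer in (1). Consequently, for a consistent Hermitian system $Bx=c$, definite or not, MEA applied to $(iB)x=ic$ produces the SYMMLQ iterates.*

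*Proof.* Let $k<\ell$. The proof of Lemma 2 gives $G_k(c_k)=0$, so the quadratic form of $G_k(y_k)$ vanishes on $w_k^\perp$. Its value at $w_k/\|w_k\|$ must then equal the trace $2\theta_k$. By (10), $\theta_k=0$. Hence $x_k\in A\mathcal K_k$, and Theorem 6 identifies it as the minimizer. For $k=\ell$ we have $x_\ell=x_\star\in A\mathcal K_\ell$. Multiplying a system by $i$ changes neither its solution nor its Krylov subspaces. ∎

Beyond the Arnoldi step, iteration $k$ costs one triangular solve of order $k+1$ and $O(k)$ further operations. The storage is of the same order as for GMRES, and real data give real iterates.

When $x_k^F$ exists, (5) shows that $V_kg_k=\bar\omega_k(x_{k-1}-x_k^F)$. The step is then a combination of the direction toward the FOM point and the new Arnoldi vector.

If $P$ is a Hermitian positive definite preconditioner, then $P^{-1/2}AP^{-1/2}$ is again accretive. Theorem 6 then holds for the preconditioned Krylov subspaces in the norm defined by $P$.

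## 5. Computable bounds and convergence

Let $\sigma$ be the smallest nonzero singular value of $A$. An underestimate of $\sigma$ is needed only to report an upper bound. It has no effect on the iterates.

**Theorem 8.** *Under the assumptions of Theorem 6, let $0<\sigma_{\rm est}\le\sigma$ and $0\le k<j\le\ell$. Then*

$$\tfrac12\|x_j-x_k\|\ \le\ \|x_\star-x_k\|\ \le\ \rho_k^3\,|w_k^*N_kw_k|+\frac{\rho_k}{\sigma_{\rm est}}. \tag{11}$$

*Moreover,*

$$\|x_\star-x_k\|\le(k+1)\,\rho_k/\sigma. \tag{12}$$

*Proof.* The lower bound follows from monotonicity and the triangle inequality.

By Proposition 1, $x_\star-x_k^G\perp\operatorname{null}(A)$, so $\|x_\star-x_k^G\|\le\rho_k/\sigma$. By (6), the distance from $x_k^G$ to $A\mathcal K_k$ is $\rho_k^3|w_k^*N_kw_k|$. The sum of these two quantities bounds $\tau_k$, which proves (11).

Let $s_1,\dots,s_k$ be an orthonormal basis of $w_k^\perp$. By (4), $AV_{k+1}N_ks_i=V_{k+1}s_i$, so $\|N_ks_i\|\le1/\sigma$. Since $N_k$ has trace zero,

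$$\rho_k^2\,|w_k^*N_kw_k|=\Big|\sum_{i=1}^ks_i^*N_ks_i\Big|\le k/\sigma.$$

Taking $\sigma_{\rm est}=\sigma$ in (11) gives (12). ∎

Thus every convergence estimate for the GMRES residual yields one for the MEA error. Convergence also holds when there is no positive $\sigma$.

**Corollary 9.** *Let $A$ be a bounded accretive operator on a Hilbert space, and let $b\in\operatorname{range}(A)$. Then the MEA iterates satisfy (3), and either terminate at $x_\star$ or converge to it in norm.*

*Proof.* The proofs of Proposition 1 and Theorem 6 carry over, except that $\ell$ may be infinite and $\operatorname{null}(A)^\perp$ is now the closure of $\operatorname{range}(A)$. It remains to show that $\tau_k\to0$ when $\ell=\infty$.

For $t>0$ and sufficiently small $\alpha>0$, (2) gives $\|I-\alpha(A+tI)\|<1$. Hence $(A+tI)^{-1}$ is a norm limit of polynomials in $A$. The operator $F_t=A(A+tI)^{-1}$ has norm at most 1, and $\|Au-F_tAu\|=t\|F_tu\|\le t\|u\|$. It follows that $F_tx_\star\to x_\star$ as $t\downarrow0$, and therefore $F_t^2x_\star\to x_\star$. Finally, $F_t^2x_\star=A(A+tI)^{-2}b$ lies in the closure of $\bigcup_kA\mathcal K_k$. ∎

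## 6. Lower bounds for monotone methods

For nonsingular $A$, the GMRES error is at most $\|A^{-1}\|\rho_k$, whereas (12) has the extra factor $k+1$. We show that such a factor is the price of monotonicity.

All data in this section are real, and $A$ is nonsingular. An *Arnoldi method* is a deterministic rule that assigns $y_k\in\mathbb R^{k+1}$ to $(\beta,\underline H_k)$ and returns $x_k=V_{k+1}y_k$ for $k<\ell$, with $y_0=0$. For such a method we write

$$\xi_k=\|x_\star-x_k\|,\qquad\theta_k=w_k^Ty_k.$$

The method is *monotone* if $\xi_k$ is nonincreasing for every system, of any order, with $A+A^T\succ0$.

**Lemma 10.** *Let $1\le k<\ell$, $c\in\mathbb R^{k+1}$, and $B=N_k+cw_k^T$. Then $B$ is nonsingular if and only if the last entry of $c$ is nonzero. In that case the system $B^{-1}x=\beta e_1$ has solution $c$, Arnoldi basis $I$, and the same $\underline H_k$ as $Ax=b$. If $G_k(c)\succ0$, then $B$ is nonsingular and $B^{-1}$ has positive definite symmetric part.*

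*Proof.* By the definitions of $w_k$ and $N_k$, we have $B\,[\,\beta e_1\ \ \underline H_k\,]=[\,c\ \ e_1\ \cdots\ e_k\,]$. This gives the first two claims. The last follows from $B+B^T=G_k(c)$. ∎

Lemma 10 shows first that a hypothesis such as (2) is needed. If a method moves at step $k$, choosing $c$ near its previous coordinate vector gives a nonsingular system on which the error increases. Also, the two choices $c=\pm\underline H_ke_k$ both give $\tau_k=0$. Hence no Arnoldi method achieves a finite multiple of $\tau_k$ for all nonsingular matrices.

The next lemma says that a monotone method must increase $\theta_k$ in order to make progress.

**Lemma 11.** *Apply a monotone Arnoldi method to a system with $A+A^T\succ0$, and let $\nu=\lambda_{\min}(A^{-1}+A^{-T})>0$. If $1\le j<\ell$ and $\xi_j<\xi_{j-1}$, then*

$$\theta_j-\theta_{j-1}\ge\nu\,\frac{\xi_{j-1}-\xi_j}{\xi_{j-1}+\xi_j}.$$

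*Proof.* Let $\hat y$ be $y_{j-1}$ with a zero appended. Put $d=y_j-\hat y\ne0$, $w=w_j$, and $\delta=w^Td=\theta_j-\theta_{j-1}$. Define $\phi(z)=\|z\|\|w\|-w^Tz$, so that $zw^T+wz^T\succeq-\phi(z)I$.

Lemma 2 gives $G_j(c_j)\succeq\nu I$. Thus $G_j(c_j+z)\succ0$ whenever $\phi(z)<\nu$. The method produces the same $y_{j-1}$ and $y_j$ on the system of Lemma 10 with $c=c_j+z$, and it must be monotone there. Expanding $\|c_j+z-y_j\|^2\le\|c_j+z-\hat y\|^2$ gives

$$\xi_{j-1}^2-\xi_j^2+2d^Tz\ge0. \tag{13}$$

By scaling $z$, this extends to $\phi(z)\le\nu$.

For fixed $s>0$, we have $\phi(tw-sd)\to0$ as $t\to\infty$. If $\delta\le0$, then $d^T(tw-sd)\le-s\|d\|^2$, which contradicts (13) for large $s$. Hence $\delta>0$, and we may take

$$z=\frac{\nu}{2\delta^2}\left(\|d\|^2w-2\delta d\right).$$

The vector in parentheses has norm $\|d\|^2\|w\|$, so $\phi(z)=\nu$. Also $2d^Tz=-\nu\|d\|^2/\delta$. Now (13) gives

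$$\delta\,(\xi_{j-1}^2-\xi_j^2)\ge\nu\|d\|^2\ge\nu\,(\xi_{j-1}-\xi_j)^2,$$

which is the claim. ∎

**Theorem 12.** *Fix $k\ge1$. Suppose that a monotone Arnoldi method satisfies*

$$\xi_j\le C_j\|A^{-1}\|\rho_j,\qquad 1\le j\le k,$$

*with finite constants $C_j$, for all real systems with $A+A^T\succ0$ and $\ell>k$. Then for every $\varepsilon>0$ there is a symmetric positive definite system of order $k+1$ for which $\rho_k>0$,*

$$\xi_k\ge(k-\varepsilon)\|A^{-1}\|\rho_k,\qquad\text{and}\qquad\xi_k\ge(1-\varepsilon)\tau_k.$$

*In particular, $C_k\ge k$.*

*Proof.* Let $b=e_1$. Let $A$ be symmetric tridiagonal of order $k+1$, with off-diagonal entries $t>0$ and diagonal entries $\alpha_i\in\{1,1+\sqrt t\}$. All limits are for $t\downarrow0$ and are uniform in the choice of the $\alpha_i$. For small $t$, $A$ is positive definite, $V_{k+1}=I$, and $\underline H_j$ involves only $t$ and $\alpha_1,\dots,\alpha_j$. Cramer's rule gives

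$$e_{j+1}^Tx_\star=\frac{(-t)^j}{\alpha_1\cdots\alpha_{j+1}}\left(1+O(t^2)\right),\qquad\rho_j\le\|b-Ax_j^F\|=\frac{t^j}{\det H_j}.$$

By hypothesis, $\xi_j=O(t^j)$ for $1\le j\le k$.

Set $\alpha_1=\alpha_{k+1}=1$ and choose the other entries in order. For $1\le j<k$, the vector $y_j$ is fixed before $\alpha_{j+1}$ is chosen. The two possible values of $(-t)^j/(\alpha_1\cdots\alpha_{j+1})$ differ by $t^{j+1/2}(1+o(1))$. Choose the one farther from the last entry of $y_j$. Then, for small $t$,

$$\xi_j\ge\tfrac14t^{j+1/2}\qquad(0\le j<k),$$

where the case $j=0$ follows from $\xi_0\to1$.

Consequently $\xi_j/\xi_{j-1}\to0$ for $1\le j\le k$. Since $A\to I$, we have $\nu\to2$. Summing the inequalities of Lemma 11 yields $\theta_k\ge2k-o(1)$.

Now replace $\alpha_{k+1}$ by $1/t$. This leaves $\underline H_k$, $y_k$, $w_k$, $\theta_k$, and $\rho_k$ unchanged. The new matrix is positive definite and satisfies $A^{-1}\to\operatorname{diag}(1,\dots,1,0)$, so $\|A^{-1}\|\to1$. By Lemma 2, its solution satisfies $w_k^Tx_\star=\operatorname{trace}(A^{-1})\to k$. Equation (7) gives $\tau_k=(k+o(1))\rho_k$, whereas

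$$\xi_k\ge\rho_k\,w_k^T(y_k-x_\star)\ge(k-o(1))\rho_k.$$

Both claims follow for small $t$. ∎

In these examples $x_\star\in\mathcal K_{k+1}$, so the obstruction does not come from the search space. The theorem does not apply to CG, whose monotonicity relies on symmetry. A method that must allow for a nonsymmetric continuation of the same data is forced up to the SYMMLQ error.

## 7. Examples

**7.1. Equality in Theorem 6.** Let

$$A=\begin{bmatrix}1&1&2\\1&1&1\\0&1&1\end{bmatrix},\qquad b=e_1,\qquad x_\star=\begin{bmatrix}0\\-1\\1\end{bmatrix}.$$

Every entry of $A+A^T$ is 2, so $A$ is accretive. MEA gives $x_1=(\frac12,-\frac12,0)^T$ and $x_2=(\frac12,-\frac12,1)^T$. The squared errors for $k=0,1,2$ are $2,\frac32,\frac12$, and each equals $\tau_k^2$. At step 2, GMRES stagnates and FOM is undefined.

**7.2. GMRES and FOM compared with $\tau_k$.** Let $A=\left[\begin{smallmatrix}t&-1\\1&t\end{smallmatrix}\right]$ and $b=e_1$, with $t>0$ small. Then $\|x_\star\|<1$ and $\tau_1<2t$. After one step, the GMRES error is $1/(1+t^2)$ and the FOM iterate is $e_1/t$. MEA gives $x_1=x_\star$.

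**7.3. Growth of the GMRES error.** For $\mu\ge1$, let

$$A^{-1}=\begin{bmatrix}\mu^2&-\mu&\mu\\1&2&-2\\1&2&2\end{bmatrix},\qquad b=\begin{bmatrix}\mu^2\\1\\1\end{bmatrix}.$$

The symmetric part of $A^{-1}$ has trailing block $2I$ and Schur complement $(3\mu^2-1)/4>0$. Hence $A+A^T\succ0$.

We have $Ab=e_1$ and $(2\mu^2+\mu)Ae_1=2e_1-e_2$, so $A\mathcal K_2=\operatorname{span}\{e_1,e_2\}$. The first two GMRES residuals are therefore $(0,1,1)^T$ and $(0,0,1)^T$. The corresponding errors have norms $4$ and $\sqrt{\mu^2+8}$, so one step can multiply the error by an arbitrarily large factor.

## 8. Concluding remarks

Both Euclidean-error guarantees of SYMMLQ extend, with constant 1, to all consistent accretive systems, and no products with the adjoint are needed. Table 1 summarizes the comparison with GMRES and FOM.

**Table 1.** *Guarantees in exact arithmetic over all systems with $A+A^*\succ0$.*

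| | GMRES | FOM | MEA |
|---|---|---|---|
| Error nonincreasing | no (section 7.3) | no (section 7.2) | yes (Theorem 6) |
| Error divided by $\tau_k$ | unbounded | unbounded | at most $1$ (Theorem 6) |
| Error divided by $\Vert A^{-1}\Vert\rho_k$ | at most $1$ | unbounded | at most $k+1$ (Theorem 8) |

As for SYMMLQ, the comparison is with $A\mathcal K_k$. We do not claim near-optimality over the whole Krylov subspace, for which even the bound for CG depends on the condition number (Chen and Persson, 2026). On a given system GMRES may have the smaller error, as Theorem 12 shows. MEA stores the full Arnoldi basis in general, and we have neither analyzed nor tested it in floating-point arithmetic.
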